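# Horizon-Free Bandit Online Linear Optimization with Unreliable Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider bandit online linear optimization (OLO) on the $d$-dimensional unit ball, where the algorithm may query the cost of one point before each play and $B$ of the responses may be false. Bhaskara, Cutkosky, Kumar, and Purohit obtained regret $O(d^{3/2}\log T+d^2\log(B+1)+dB)$ over $T$ steps. They asked whether a $\sqrt B$ dependence is possible without being told which responses were false. We give an algorithm with expected regret $O(d^{3/2}+\sqrt{dB}\log(B+2))$, independent of $T$. It knows neither $B$ nor $T$ and receives no feedback on the responses. We also prove a lower bound of $\Omega(d^{3/2}+\sqrt{dB})$ for $d\ge2$ and $T\ge\max\{d^2,B\}$, which holds even with such feedback. The first term is therefore optimal up to a constant, and the second up to a logarithmic factor.

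## 1. Introduction

In bandit OLO, an algorithm repeatedly plays a point, pays its inner product with a hidden cost vector, and observes only this payment. On the Euclidean ball, regret $O(\sqrt{dT\log T})$ is achievable (Bubeck et al., 2012). Bhaskara et al. (2023a) showed that passive hints cannot remove the $\sqrt T$ growth, but that one truthful query before each play reduces the regret to $O(d^{3/2}\log T)$.

Their guarantee deteriorates linearly in the number $B$ of bad responses. They recover a $\sqrt B$ dependence only in a stronger model, where the algorithm learns after each play whether the response was good, and they leave open whether this feedback is needed. Their work also leaves the optimal dependence on $d$ and $T$ undetermined, even for $B=0$.

We first show that truthful queries cannot bring the regret below order $d^{3/2}$ (Section 3). We then give an algorithm that attains this order for every horizon (Section 4). The same algorithm tolerates an unknown number of bad responses without any feedback on them (Section 5), which answers the open question.

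| Result | Response feedback | Expected regret |
|---|---|---|
| Bhaskara et al. (2023a), Theorem 4.1 | not used | $O(d^{3/2}\log T+d^2\log(B+1)+dB)$ |
| Bhaskara et al. (2023a), Theorem 5.1 | required | $\tilde O(d^{3/2}+d^{5/4}\sqrt B)$, hiding $\log T$ |
| Theorem 4.1 below | not used | $O(d^{3/2}+\sqrt{dB}\log(B+2))$ |
| Theorem 3.1 below, for $T\ge\max\{d^2,B\}$ | allowed | $\Omega(d^{3/2}+\sqrt{dB})$ |

The difficulty is that testing a response means playing the queried point, which is expensive when that point is random. For the regret to be independent of $T$, such tests must become so rare that they cannot support a low-variance unbiased cost estimate. At that stage we switch to a biased estimate, built from queries at the point we already wish to play. These responses can be tested for free, and each failed test triggers a correction that pays for the bias.

### 1.1. Related work

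With full information, hints give logarithmic regret on the ball (Dekel et al., 2017; Bhaskara et al., 2020; 2021). Bhaskara et al. (2023b) obtain horizon-free regret with a $\sqrt B$ dependence for full-information OLO with comparison queries. We use their idea of paying for instability with the gain from a query, and of trusting queries less as $B$ grows. In their setting every false response is exposed after the play. Di Gregorio et al. (2026) study a limited number of noisy comparisons with full information, and Bacchiocchi et al. (2026) study best-action queries in multi-armed bandits.

Several components of our algorithm come from earlier work. Using one random query as both a hint and an estimate is due to Bhaskara et al. (2023a). Exploring with probability proportional to the distance from the boundary follows Abernethy & Rakhlin (2009) and Bubeck et al. (2012). Subtracting a prediction before importance weighting is standard (Rakhlin & Sridharan, 2013; Wei et al., 2020), as are two-point estimates (Agarwal et al., 2010). The stability of the leader on curved sets was studied by Huang et al. (2017).

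Our correction step is related to the increasing learning rates of Lee et al. (2020), who also lift the problem by one dimension. It is closest to the work of Mayo (2026) on high-probability bounds without queries. That work treats radial and tangential costs separately, and contracts the cumulative estimate to earn credit proportional to the comparator's squared distance from the leader.

Our lower bound uses the van Trees method (Gill & Levit, 1995). Its $\sqrt{dB}$ term is the usual bandit lower bound on $B$ steps (see Jacobsen et al., 2026). The new part is the $d^{3/2}$ term.

## 2. Formulation

Let $\mathbb B^d$ be the Euclidean unit ball. An adversary fixes $c_1,\dots,c_T\in\mathbb B^d$. At step $t$ the algorithm queries $s_t\in\mathbb B^d$, receives a response $q_t$, plays $x_t\in\mathbb B^d$, and observes $\ell_t=\langle c_t,x_t\rangle$. Its regret is

$$\mathcal R=\sum_{t=1}^T\langle c_t,x_t\rangle-\min_{u\in\mathbb B^d}\sum_{t=1}^T\langle c_t,u\rangle .$$

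A response is *good* if $q_t=\langle c_t,s_t\rangle$ and *bad* otherwise. The adversary may choose $q_t$ after seeing the entire past and the query $s_t$. We write $B$ for an upper bound on the expected number of bad responses. We assume $|q_t|\le1$, since truncation to $[-1,1]$ leaves good responses unchanged.

*Response feedback* means that the algorithm is told, after playing, whether $q_t$ was good. Our algorithm does not use it.

### 2.1. Notation

Logarithms are natural, and $O(\cdot)$ and $\Omega(\cdot)$ hide only absolute constants. We write $\mathrm{clip}_\tau(x)$ for the point of $[-\tau,\tau]$ nearest to $x$, and $\mathbf 1[\cdot]$ for an indicator. Appendix B collects the facts we need about random unit vectors.

## 3. Limitations of Queries

Against isotropic noise, one query saves about $1/\sqrt d$ per step. A mean cost that is a large constant times longer than this takes about $d^2$ steps to locate. This is the source of the $d^{3/2}$ term.

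**Theorem 3.1.** *Let $d\ge2$, $T\ge1$ and $0\le B\le T$ be integers. For every algorithm, even one that knows $B$ and $T$ and receives response feedback, there is an adversary giving at most $B$ bad responses for which*

$$\mathbb E[\mathcal R]=\Omega\Big(\min\big\{T,\ \sqrt{dT},\ d^{3/2}+\sqrt{dB}\big\}\Big).$$

*Proof.* We use random costs, so we may assume that the algorithm is deterministic. Fix $1\le n\le T$ and put

$$m=d+36,\qquad \rho=\min\{1,\sqrt{d/(8n)}\},\qquad \sigma=\rho\sqrt{d/m}.$$

Let $f_j$ be the density of the first $j$ coordinates of a uniform unit vector in $\mathbb R^m$. Draw $\xi_0,\dots,\xi_n$ independently from $f_d$. Set $\theta=\rho\xi_0$ and $c_t=(\theta+\xi_t)/2$ for $t\le n$. Later costs are zero and later responses are good. By Lemma B.1,

$$\mathbb E\|\theta\|^2=\sigma^2,\qquad \mathbb E\|\theta\|\ge \mathbb E\|\theta\|_1/\sqrt d\ge\tfrac34\sigma .$$

In the *truthful* instance all responses are good. In the *silent* instance $q_t=1$ for all $t\le n$, which is almost surely bad. Response feedback carries no information in either instance.

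**The observations.** For $t\le n$, choose a $2\times d$ matrix $U_t$ with orthonormal rows, such that $s_t$ is a multiple of the first row and $x_t$ lies in the span of both. Let $Y_t=U_t(\theta+\xi_t)$ and $Z_t=U_t\xi_t$. The sequence $Y=(Y_1,\dots,Y_n)$ determines everything the algorithm sees. We take the first row to be a function of $Y_{<t}$, and the second to be a function of $(Y_{<t},Y_{t,1})$.

Given $\theta$, $Y_{<t}$ and $Z_{t,1}$, the component of $\xi_t$ orthogonal to the first row is rotationally invariant. Hence $Z_t$ has density $f_2$ given $(\theta,Y_{<t})$, and the joint density of $(\theta,Y)$ is

$$P(\theta,Y)=\rho^{-d}f_d(\theta/\rho)\prod_{t\le n}f_2(Y_t-U_t\theta).$$

For fixed $Y$, this is continuously differentiable and compactly supported in $\theta$. Its score is

$$H=\nabla_\theta\log P=\rho^{-1}(\nabla\log f_d)(\xi_0)-\sum_{t\le n}U_t^\top(\nabla\log f_2)(Z_t).$$

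The $t$-th summand has mean zero given $(\theta,Y_{<t})$. Indeed, the first row of $U_t$ is then fixed, the second depends only on $Z_{t,1}$, and $\partial_i\log f_2$ is odd in coordinate $i$. The terms of $H$ are thus orthogonal, and Lemma B.2 gives

$$\mathbb E\|H\|^2\le\frac{17m}{16}\Big(\frac d{\rho^2}+2n\Big)\le\frac{17}{16}\cdot\frac54\cdot\frac{md}{\rho^2}\le\frac{4d^2}{3\sigma^2}.$$

Let $\hat\theta=\mathbb E[\theta\mid Y]$. Integration by parts in $\theta$ gives $\mathbb E\langle\hat\theta-\theta,H\rangle=d$. By Cauchy–Schwarz, $\mathbb E\|\hat\theta-\theta\|^2\ge\frac34\sigma^2$. Therefore

$$\mathbb E\|\hat\theta\|^2=\sigma^2-\mathbb E\|\hat\theta-\theta\|^2\le\sigma^2/4 .$$

**The regret.** Since $x_t$ is a function of $Y$, we have $\mathbb E\langle\theta,x_t\rangle=\mathbb E\langle\hat\theta,x_t\rangle\ge-\sigma/2$.

In the silent instance, $x_t$ is independent of $\xi_t$, so $\mathbb E\langle\xi_t,x_t\rangle=0$. In the truthful instance, $Z_{t,2}$ has mean zero given $(\theta,Y_{<t},Z_{t,1})$, so $\mathbb E\langle\xi_t,x_t\rangle\ge-\mathbb E|Z_{t,1}|\ge-1/\sqrt m$. Comparing with $u=-\theta/\|\theta\|$ yields

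$$\mathbb E[\mathcal R]\ge\frac n{8\sqrt m}\Big(\rho\sqrt d-4\cdot\mathbf 1[\text{truthful}]\Big).\tag{1}$$

**Choice of parameters.** If $d\ge64$, take the truthful instance with $n=\min\{T,\lfloor d^2/512\rfloor\}$. Then $\rho\sqrt d\ge8$, and (1) is $\Omega(n\rho)=\Omega(\min\{T,\sqrt{dT},d^{3/2}\})$.

If $2\le d<64$, take instead $c_1$ uniform on the unit sphere, all other costs zero, and all responses good. The conditional mean of $c_1$ given $q_1$ has expected norm at most $1/\sqrt d$. The expected regret is thus at least $1-1/\sqrt2$, which gives the same bound.

This proves the theorem for $B\le d^2$. For $B>d^2$, the silent instance with $n=B$ gives $\Omega(\sqrt{dB})=\Omega(d^{3/2}+\sqrt{dB})$. □

## 4. Horizon-Free Regret with Queries

We now state the main theorem.

**Theorem 4.1.** *Algorithm 1 takes only $d$ as input and uses no response feedback. For every $T$, and every adversary whose expected number of bad responses is at most $B$,*

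$$\mathbb E[\mathcal R]=O\Big(d^{3/2}+\sqrt{dB\big(\log^2(2d)+\log(1+B)\big)}\Big).$$

Considering $B\le d$ and $B>d$ separately gives the simpler bound $O(d^{3/2}+\sqrt{dB}\log(B+2))$. Together with Theorem 3.1, the theorem shows that the minimax regret is $\Theta(d^{3/2})$ whenever $d\ge2$, $T\ge d^2$ and $B\le d^2/\log^2(2d)$.

### 4.1. Algorithm

Embed $\mathbb R^d$ in $\mathbb R^{d+1}$. Let $e_0$ be a unit vector orthogonal to $\mathbb R^d$, and let $\Pi$ be the orthogonal projection onto $\mathbb R^d$. Querying or playing $x\in\mathbb B^{d+1}$ means querying or playing $\Pi x$, which has the same cost.

The algorithm runs in epochs $k=0,1,\dots$. Let $C=200$, $L=4+\log d$ and $\tau=\sqrt{4L/d}$. Epoch $k$ uses the parameters

$$\kappa=\frac{L^2}{2^{k+4}\sqrt d},\qquad R=\frac{Cd}{\kappa},\qquad A=(L^2+k)R,\qquad K=\frac A\kappa .$$

We add a subscript $k$ when needed. Up to constants, $A$ is the regret budget of the epoch, $\kappa$ is the price of one bad response, and $K$ is the number of bad responses tolerated. Since $4\le L\le4d^{1/4}$,

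$$\kappa\le2^{-k},\qquad A\ge16Cd^{3/2},\qquad A\ge4LR\ge\frac{16Cd}\kappa,\qquad K\ge\frac{4d}{\kappa^2}\ge4^{k+1}.\tag{2}$$

Put $r_1=LR/(d\kappa^2)$ and $r_2=d^2r_1$. For $r\ge A$, define the exploration rate

$$p(r)=\max\Big\{\bar p(r),\frac{A^2}{4r^2}\Big\},\qquad
\bar p(r)=\begin{cases}\max\{R/r,\ d\kappa^2\}&r\le r_1,\\ LR/r&r_1<r\le r_2,\\ LRr_2/r^2&r>r_2.\end{cases}$$

A step with exploration rate $p$ belongs to one of three zones. Responses serve as hints in every zone, but the cost estimate differs.

- **Zone I** ($p\ge d\kappa^2$). The estimate ignores the response. The gain from the hint pays for its variance.
- **Zone II** ($\kappa^2/d\le p<d\kappa^2$). The response is used to reduce the variance, and the estimate remains unbiased.
- **Zone III** ($p<\kappa^2/d$). We use a two-point estimate, which bad responses can bias.

---

**Algorithm 1: Bandit OLO with Unreliable Queries.**

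At the start of each epoch, set $W=Ae_0$ and $N=0$. At each time step, do the following.

**1. Direction.** Set $r=\|W\|$, $\nu=W/r$, $p=p(r)$, $\gamma=\min\{\kappa,\sqrt{p/d}\}$ and $\epsilon=\gamma\sqrt d$. Draw $w$ uniformly from the unit sphere of the $d$-dimensional space $\nu^\perp$.

**2. Query and play.** Independently of $w$, draw a step type from the table. Let $q$ be the response and $\ell$ the observed loss.

| Type | Probability | Query | Play |
|---|---|---|---|
| check | $1/4$ | $\nu$ | $\nu$ |
| perturb | $1/4$ | $\nu$ | $(1-p)\nu+\epsilon w$ |
| audit | $p/2$ | $w$ | $w$ |
| hint | $(1-p)/2$ | $w$ | $(1-p)\nu-\epsilon\,\mathrm{sgn}(q)\,w$ |

**3. Estimate.** Set $\hat a=0$ and $\hat b=0$, except in the following cases.

- On a check step, $\hat a=4\ell+(4/\kappa)\mathbf 1[\text{zone III and }\ell\ne q]$.
- On an audit or hint step in zone I or II,
$$\hat b=2d\Big(\tilde q+\mathbf 1[\text{audit}]\frac{\ell-\tilde q}p\Big)w,$$
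where $\tilde q=0$ in zone I and $\tilde q=\mathrm{clip}_\tau(q)$ in zone II.
- On a perturb step in zone III, $\hat b=4d\,\mathrm{clip}_1\big((\ell-(1-p)q)/\epsilon\big)\,w$.

**4. Update.** Set $\hat c=\Pi(\hat a\nu+\hat b)$ and $W\leftarrow W-\hat c$.

**5. Count.** Let $\chi=1$ on a check step with $\ell\ne q$, let $\chi=\min\{1/p,K\}$ on an audit step with $\ell\ne q$, and let $\chi=0$ otherwise. Set $N\leftarrow N+\chi$. If $N\ge K$, end the epoch.

---

Throughout an epoch $\langle W,e_0\rangle=A$, so $r\ge A$ and $\Pi\nu=\nu-(A/r)e_0$. All plays are feasible: Lemma 4.2 below gives $p\le1/4$, and so $(1-p)^2+\epsilon^2\le(1-p)^2+p\le1$. Each step takes $O(d)$ arithmetic operations.

### 4.2. Analysis

The next lemma lists the properties of $p(\cdot)$ that we use. It is proved in Appendix A.

**Lemma 4.2.** *For $r\ge A$ the following hold.*

*(i) $p(r)\le A/(4r)\le1/4$. The function $p$ is Lipschitz, with $|p'(r)|\le A/(2r^2)$ almost everywhere, and $\int_A^\infty p\le\frac94A$.*

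*(ii) In zone I, $pr\ge R$. In zone II, $pr\ge LR$.*

*(iii) In zone III, $r\ge4Cd^2/\kappa$ and $A/r\le2\kappa$.*

*(iv) In every zone, $d/r\le\gamma/C$.*

Fix a comparator $u\in\mathbb B^d$. For the current epoch, define

$$\delta(r)=\tfrac54p(r)-\tfrac12p(r)^2,\qquad \psi(r)=r+\int_r^\infty\delta,\qquad D(W)=\psi(\|W\|)-\langle W,u\rangle .$$

Lemma 4.2(i) gives

$$0\le\delta\le\tfrac54p<1,\qquad |\delta'(r)|\le A/r^2\ \text{ a.e.},\qquad D\ge0,\qquad D(Ae_0)\le4A.\tag{3}$$

For the rest of this section, fix one step. All expectations are conditional on the past and on the current cost $c$. Write

$$c=a\nu+b\ \text{ with }b\perp\nu,\qquad y=\langle c,w\rangle=\langle b,w\rangle,\qquad G=(1-\delta(r))\nu-u .$$

Then $\mathbb Ey=0$, $\mathbb Ey^2=\|b\|^2/d$ and $\mathbb E[yw]=b/d$. Moreover $a^2=\langle c,\Pi\nu\rangle^2\le\|c\|^2(1-A^2/r^2)$, so

$$\frac Ar\|c\|\le\|b\|\le1.\tag{4}$$

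Let $\mathbb E^w$ denote expectation given that the step is an audit or a hint, and let $\beta$ be the probability of a bad response under this conditioning. Let $\beta'$ be the probability of a bad response given that the step is a check or a perturb. The adversary sees the query but not the step type, which has two consequences.

- Under $\mathbb E^w$, the step is an audit with probability $p$, independently of $(w,q)$.
- When $\nu$ is queried, the response, the vector $w$, and the choice between check and perturb are independent.

We begin with the gain from the hint.

**Lemma 4.3.** *The played point $x$ satisfies $\mathbb E\langle c,x-u\rangle\le\langle c,G\rangle-\frac3{16}\gamma\|b\|+2\gamma\beta$.*

*Proof.* Since $\frac14+\frac14(1-p)+\frac12(1-p)^2=1-\delta$, the table gives

$$\mathbb E\langle c,x\rangle=(1-\delta)a-\frac{1-p}2\,\epsilon\,\mathbb E^w[\mathrm{sgn}(q)y].$$

We have $\mathrm{sgn}(q)y\ge|y|-2|y|\mathbf 1[\text{bad}]$. By Lemma B.1, Cauchy–Schwarz, and $2\sqrt\beta\le\frac14+4\beta$,

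$$\mathbb E^w[\mathrm{sgn}(q)y]\ge\frac{\|b\|}{\sqrt d}\Big(\frac34-2\sqrt\beta\Big)\ge\frac1{\sqrt d}\Big(\frac{\|b\|}2-4\beta\Big).$$

Now use $\epsilon=\gamma\sqrt d$ and $\frac38\le\frac{1-p}2\le\frac12$. □

Next we bound the change in potential, $\Delta=D(W-\hat c)-D(W)$.

**Lemma 4.4.** *For every outcome of the step, $\Delta\le-\langle\hat c,G\rangle+3V$, where $V=\|\hat b\|^2/r+A\hat a^2/r^2$.*

*Proof.* At most one of $\hat a$ and $\hat b$ is nonzero, and $|\hat a|\le8/\kappa$. In zone III, $\|\hat b\|\le4d$. In zones I and II, $\|\hat b\|\le4d/p\le4dr/R$ by Lemma 4.2(ii). In all cases (2) gives $\|\hat c\|\le r/2$.

Let $r'=\|W-\hat c\|\ge\max\{A,r/2\}$, and let $\hat c^\perp$ be the component of $\hat c$ orthogonal to $\nu$. Then

$$r'=\sqrt{(r-\langle\nu,\hat c\rangle)^2+\|\hat c^\perp\|^2}\le r-\langle\nu,\hat c\rangle+\frac{\|\hat c^\perp\|^2}r.$$

By (3), $\psi'=1-\delta$ lies in $[0,1]$ and is $(4A/r^2)$-Lipschitz between $r$ and $r'$. Since $|r'-r|\le\|\hat c\|$,

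$$\Delta\le-\langle\hat c,G\rangle+\frac{\|\hat c^\perp\|^2}r+\frac{2A\|\hat c\|^2}{r^2}.$$

If $\hat a=0$, both norms are at most $\|\hat b\|$. If $\hat b=0$, then $\hat c=\hat a(\nu-(A/r)e_0)$, so $\|\hat c\|\le|\hat a|$ and $\|\hat c^\perp\|\le|\hat a|A/r$. In both cases the claim follows from $A\le r$. □

The part of $V$ that is not caused by bad responses is small enough for the hint to pay for it.

**Lemma 4.5.** $C\,\mathbb EV\le12\gamma\|b\|+32\kappa\beta\,\mathbf 1[\text{zone II}]+3\kappa\beta'$.

*Proof.* We first treat the term in $\hat a$. By definition,

$$\mathbb E\hat a^2\le8a^2+8\beta'\kappa^{-2}\mathbf 1[\text{zone III}].$$

By (4) and Lemma 4.2(iv), $Aa^2/r^2\le\|b\|/r\le\gamma\|b\|/C$. In zone III, Lemma 4.2(iii) and (2) give $A/(\kappa r)^2\le4/A\le\kappa/(4C)$. Hence

$$CA\,\mathbb E\hat a^2/r^2\le8\gamma\|b\|+2\kappa\beta'.\tag{5}$$

For the term in $\hat b$, averaging over the audit coin in zones I and II gives

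$$\mathbb E\|\hat b\|^2=2d^2\,\mathbb E^w\big[y^2+(1/p-1)(y-\tilde q)^2\big].\tag{6}$$

*Zone I.* Here $\tilde q=0$, $\gamma=\kappa$ and $pr\ge R$. Thus $\mathbb E\|\hat b\|^2/r=2d\|b\|^2/(pr)\le2\gamma\|b\|/C$.

*Zone II.* Since $|\tilde q|\le\tau$, and $\tilde q=y$ when the response is good and $|y|\le\tau$,

$$(y-\tilde q)^2\le4\tau^2\mathbf 1[\text{bad}]+4y^2\mathbf 1[|y|>\tau].$$

Lemma B.1 gives $\mathbb E[y^2\mathbf 1[|y|>\tau]]\le3e^{-L}\|b\|^2/d\le\|b\|^2/(16d^2)$. Substituting in (6) and using $pr\ge LR$,

$$\frac{\mathbb E\|\hat b\|^2}r\le\frac{2d\|b\|^2}r+\frac{32d\beta}R+\frac{\|b\|^2}{2LR}\le\frac{3\gamma\|b\|+32\kappa\beta}C.$$

The last step uses Lemma 4.2(iv) and the bound $\gamma\ge\kappa/d=C/R$, which holds in this zone.

*Zone III.* On a perturb step, a good response gives $\hat b=4dyw$, and any response gives $\|\hat b\|\le4d$. By Lemma 4.2(iii) and (iv),

$$\frac{\mathbb E\|\hat b\|^2}r\le\frac{4d\|b\|^2+4d^2\beta'}r\le\frac{4\gamma\|b\|+\kappa\beta'}C.$$

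Adding (5) in each zone proves the lemma. □

It remains to control the bias. This is the purpose of the correction $4/\kappa$ in $\hat a$.

**Lemma 4.6.** $\langle c-\mathbb E\hat c,G\rangle\le\frac{31}4\kappa\beta'$.

*Proof.* In zones I and II, $\mathbb E\hat a=a$ and $\mathbb E\hat b=d\,\mathbb E[yw]=b$, so the left side is zero.

In zone III, $\mathbb E\hat a=a+\beta'/\kappa$. On a perturb step the argument of the clip is $y+\zeta$, where $\zeta=(1-p)(a-q)/\epsilon$ is independent of $w$. For fixed $\zeta$ and $b\ne0$, symmetry about the axis $b$ gives $d\,\mathbb E[\mathrm{clip}_1(y+\zeta)w]=\lambda(\zeta)b$, where

$$\lambda(\zeta)=\frac d{\|b\|^2}\,\mathbb E\big[(\mathrm{clip}_1(y+\zeta)-\mathrm{clip}_1(\zeta))\,y\big].$$

Clipping is nondecreasing and 1-Lipschitz, so $\lambda(\zeta)\in[0,1]$. Also $\lambda(0)=1$. Hence $b-\mathbb E\hat b=\mu b$ for some $\mu\in[0,\beta']$. This also holds when $b=0$, since then $\mathbb E\hat b=0$. It follows that

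$$\langle c-\mathbb E\hat c,G\rangle=\mu\langle b,\Pi G\rangle-\frac{\beta'}\kappa\langle\nu,\Pi G\rangle,\qquad \Pi G=(1-\delta)\Big(\nu-\frac Are_0\Big)-u .$$

Let $h=1-\langle\nu,u\rangle\ge\frac12\|\nu-u\|^2$. Using $b\perp\nu$, $A/r\le2\kappa$ and $\delta\le\frac54\kappa^2$, we get

$$\langle b,\Pi G\rangle\le\langle b,\nu-u\rangle+A/r\le\sqrt{2h}+2\kappa,$$

$$\langle\nu,\Pi G\rangle=(1-\delta)(1-A^2/r^2)-\langle\nu,u\rangle\ge h-\tfrac{21}4\kappa^2 .$$

So the bias is at most $\beta'\big(\sqrt{2h}-h/\kappa+\frac{29}4\kappa\big)$. Finally, $\sqrt{2h}-h/\kappa\le\kappa/2$. □

**Proposition 4.7.** *In every step,*

$$\mathbb E\big[\langle c,x-u\rangle+\Delta\big]\le2\gamma\beta+\kappa\beta\,\mathbf 1[\text{zone II}]+8\kappa\beta'.$$

*Proof.* Combine Lemmas 4.3–4.6. With $C=200$ we have $36/C<3/16$, $96/C<1$ and $9/C+31/4<8$. □

If all responses are good, the right side vanishes and the first epoch never ends. By (3), the expected regret is then at most $4A_0=O(d^{3/2})$ for every $T$.

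## 5. Robustness without Response Feedback

We now sum over the epochs. The counter $N$ estimates the number of bad responses, except that an audit contributes at most $K$. The cap keeps the counter from overshooting, but it undercounts bad responses when $pK<1$. In those steps we use two other facts: the hint is very small, and a single failed audit ends the epoch.

*Proof of Theorem 4.1.* Let $u$ be the best fixed point in hindsight. We restore time indices and write $\mathbb E_t$ for the conditional expectation of Section 4.2. Let $k(t)$ be the epoch containing step $t$, let $J$ be the number of epochs completed by time $T$, and let $S=\sum_{t\le T}\chi_t$. For fixed $T$, all random variables below are bounded.

**The number of epochs.** The conditional probability of a bad response at step $t$ is $(\beta_t+\beta'_t)/2$, while

$$\mathbb E_t\chi_t=\frac{\beta'_t}4+\frac{\beta_t}2\min\{1,p_tK_{k(t)}\}.\tag{7}$$

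Hence $\mathbb ES\le B$ and $\mathbb E\sum_t\beta_t\le2B$. If $J\ge1$, then $S\ge K_{J-1}\ge4^J$ by (2). Thus $J\le\log(1+S)$ always, and Jensen's inequality gives

$$\mathbb EJ\le\log(1+B).\tag{8}$$

**Summing the one-step bound.** Let $I_t=\mathbf 1[p_tK_{k(t)}<1]$. By (2), $I_t=1$ is possible only in zone III. Proposition 4.7, the bound $\gamma\le\min\{\kappa,\sqrt p\}$, and (7) give

$$\mathbb E_t\big[\langle c_t,x_t-u\rangle+\Delta_t\big]\le32\kappa_{k(t)}\mathbb E_t\chi_t+2I_t\sqrt{p_t}\,\beta_t .$$

Here $\Delta_t$ is evaluated before any restart. Within epoch $k$, the $\Delta_t$ telescope to at least $-4A_k$ by (3). The $\chi_t$ sum to at most $2K_k=2A_k/\kappa_k$. Therefore

$$\mathbb E[\mathcal R]\le68\,\mathbb E\sum_{k=0}^JA_k+2\,\mathbb E\sum_{t\le T}I_t\sqrt{p_t}\,\beta_t .\tag{9}$$

**The undercounted responses.** When $I_t=1$, an audit exposes a bad response with conditional probability $p_t\beta_t/2$, and this ends the epoch. So $\mathbb E\sum_tI_tp_t\beta_t\le2\,\mathbb EJ$. By Cauchy–Schwarz and (8), the last term of (9) is at most

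$$2\Big(\mathbb E\sum_t\beta_t\Big)^{1/2}\Big(\mathbb E\sum_tI_tp_t\beta_t\Big)^{1/2}\le4\sqrt{B\log(1+B)}.$$

**The epoch budgets.** The definitions give $2A_k\le A_{k+1}\le3A_k$ and $A_k^2=Cd(L^2+k)K_k$. Since $K_{J-1}\le S$ whenever $J\ge1$,

$$\sum_{k=0}^JA_k\le2A_J\le2A_0+6\sqrt{Cd(L^2+J)S}.$$

We have $A_0=16Cd^{3/2}$. By Cauchy–Schwarz and (8),

$$\mathbb E\sum_{k=0}^JA_k\le32Cd^{3/2}+6\sqrt{CdB\big(L^2+\log(1+B)\big)}.$$

Substituting both bounds in (9) and using $L=O(\log(2d))$ completes the proof. □

The proof conditions on $c_t$ at each step. It therefore also bounds $\mathbb E\sum_t\langle c_t,x_t-u\rangle$, for every fixed $u$, when each cost may depend on the preceding steps.

## 6. Conclusions

For $d\ge2$ and $T\ge d^2$, one truthful query per step makes the minimax regret of bandit OLO on the ball $\Theta(d^{3/2})$. This rate survives up to $d^2/\log^2(2d)$ bad responses. For larger $B\le T$, the minimax regret is $d^{3/2}+\sqrt{dB}$ up to a factor $O(\log(2d)+\sqrt{\log(1+B)})$ on the second term. Response feedback and advance knowledge of $B$ can save at most this factor.

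We have not determined the exact logarithmic factor. The $\log^2(2d)$ in Theorem 4.1 arises in zone II, and we do not know whether it is necessary.

## A. Missing Proofs

*Proof of Lemma 4.2.* The formula for $\bar p$ defines a continuous nonincreasing function on $(0,\infty)$. It satisfies $\bar p(r_1)=d\kappa^2$, $\bar p(r_2)=\kappa^2/d$, and $\bar p(r)\le LR/r$ everywhere.

(i) Since $A\ge4LR$ and $r\ge A$, we have $p(r)\le A/(4r)$. The function $p$ is continuous and consists of finitely many pieces, each proportional to $1$, $1/r$ or $1/r^2$. Thus $|p'|\le2p/r\le A/(2r^2)$ away from the breakpoints.

Next, $r_1/A\le1/(d\kappa^2)=256\cdot4^k/L^4\le4^k$. Bounding each maximum by a sum,

$$\int_A^\infty p\le\frac A4+R\log4^k+d\kappa^2r_1+LR\log\frac{r_2}{r_1}+LR\le\frac A4+2kR+LR(2+2\log d)\le\frac94A .$$

(ii) Suppose $p\ge\kappa^2/d$. If $r>r_2$, then $pr\ge\kappa^2r_2/d=LR$. If $r_1<r\le r_2$, then $pr\ge\bar pr=LR$. If $r\le r_1$, then the step is in zone I and $pr\ge R$.

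(iii) In zone III we have $\bar p(r)<\bar p(r_2)$, so $r>r_2=LCd^2/\kappa^3\ge4Cd^2/\kappa$. Also $A/r\le2\sqrt p\le2\kappa$.

(iv) We have $\kappa=Cd/R\ge Cd/r$. By (2), also $\sqrt{p/d}\ge A/(2r\sqrt d)\ge Cd/r$. □

## B. Properties of Random Unit Vectors

**Lemma B.1.** *Let $\omega$ be a coordinate of a uniform unit vector in $\mathbb R^n$. Then $\mathbb E\omega^2=1/n$ and $\mathbb E|\omega|\ge3/(4\sqrt n)$. For every $z\ge0$,*

$$\mathbb E\big[\omega^2\mathbf 1[n\omega^2>4z]\big]\le3e^{-z}/n .$$

*Proof.* The first identity follows from symmetry. For a standard Gaussian $g\in\mathbb R^n$, write $g_1=\|g\|\omega$, where $\omega$ is independent of $\|g\|$. Then $\sqrt{2/\pi}=\mathbb E|g_1|\le\sqrt n\,\mathbb E|\omega|$, and $\sqrt{2/\pi}>3/4$.

For integers $j\ge1$ we have $\mathbb E\|g\|^{2j}\ge n^j$, so $\mathbb E(n\omega^2)^j\le\mathbb Eg_1^{2j}$. Expanding the exponential gives

$$\mathbb E\big[n\omega^2e^{n\omega^2/4}\big]\le\mathbb E\big[g_1^2e^{g_1^2/4}\big]=2^{3/2}<3 .$$

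The tail bound follows from $\mathbf 1[n\omega^2>4z]\le e^{n\omega^2/4-z}$. □

**Lemma B.2.** *Let $v$ consist of the first $j$ coordinates of a uniform unit vector in $\mathbb R^m$, where $m\ge j+36$. Its density $f_j$ is continuously differentiable on $\mathbb R^j$, and $\mathbb E\|\nabla\log f_j(v)\|^2\le\frac{17}{16}jm$.*

*Proof.* The vector $v$ is rotationally invariant and $\|v\|^2\sim\mathrm{Beta}(j/2,(m-j)/2)$. Hence $f_j(v)\propto(1-\|v\|^2)_+^{(m-j-2)/2}$, which is continuously differentiable. Evaluating the Beta integral,

$$\mathbb E\|\nabla\log f_j(v)\|^2=(m-j-2)^2\,\mathbb E\frac{\|v\|^2}{(1-\|v\|^2)^2}=j(m-2)\,\frac{m-j-2}{m-j-4}\le\frac{17}{16}jm.\qquad\square$$
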